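# Validity of the mosaic permutation test: a short proof by counting copies of the p-value

Claude

*Autonomous unpublished manuscript*

## Abstract

The mosaic permutation test of Spector, Barber, Hastie, Kahn and Candès (2024) checks whether the residuals of a factor model with known exposures are independent across assets. Their main theorem says that the test is valid in finite samples. Its proof shows that the estimated residuals and their $R$ permuted versions are jointly exchangeable, and then analyzes a randomly tie-broken rank. We give a self-contained proof that bypasses both tasks. We construct $R+1$ random variables, each distributed exactly as the p-value, of which at most $\alpha(R+1)$ can be less than or equal to $\alpha$. Taking an expectation gives the theorem. The ingredients are classical, and the contribution is an arrangement of them with fewer steps than any earlier proof we know.

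## 1 Introduction

### 1.1 Motivation and problem statement

Suppose the returns $Y_t\in\mathbb R^p$ of $p$ assets satisfy
$$
Y_t=L_tX_t+\epsilon_t,\qquad t=1,\dots,T. \tag{1.1}
$$
The exposures $L_t\in\mathbb R^{p\times k}$ are known and deterministic. The factor returns $X_t\in\mathbb R^k$ and the residuals $\epsilon_t\in\mathbb R^p$ are unobserved. Writing $\epsilon_{\cdot,j}\in\mathbb R^T$ for the residual series of asset $j$, the null hypothesis is
$$
\mathcal H_0:\quad \epsilon_{\cdot,1},\dots,\epsilon_{\cdot,p}\ \text{ are mutually independent.} \tag{1.2}
$$

Spector et al. (2024) cut the data matrix into rectangular tiles and estimate the residuals tile by tile, obtaining a matrix $\hat\epsilon$. They draw $g_1,\dots,g_R$ uniformly from the group $\Gamma$ of within-tile row permutations and, for a statistic $S$, report
$$
p_{\rm val}=\frac{1+\#\{1\le r\le R:\ S(g_r\hat\epsilon)\ge S(\hat\epsilon)\}}{R+1}. \tag{1.3}
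$$
Their main theorem, restated here as Theorem 3.1, gives $\mathbb P(p_{\rm val}\le\alpha)\le\alpha$ under $\mathcal H_0$. This is a statement about one real random variable, yet the proof passes through the invariance of a list of $R+1$ matrices under all $(R+1)!$ reorderings. We therefore ask: can one work with the p-value directly?

### 1.2 Contribution

Appendix A.1 gives such a proof in three short steps. It has two main features.

**1. Full strength, with no cited results.** The proof covers every tiling, statistic, $R$ and $\alpha$ under the original assumptions. It invokes no lemma, and ties need no separate treatment.

**2. Fewer steps.** It uses no exchangeability of the permuted copies, no distribution theory for ranks, and no conditioning on orbits or order statistics. The only conditioning is on the value of one element of a finite group.

The size of the saving depends on the benchmark. Relative to the original proof, it removes both technical lemmas and the random tie-breaking. Relative to the shortest general-purpose argument, it is modest: Section 2.2 identifies two links that are deleted and two that are merged. We do not claim a new principle of permutation testing.

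### 1.3 Related literature

Summing a rejection indicator over transformed data sets is the method of Hoeffding (1952) for tests that enumerate a whole group. Monte Carlo versions go back to Dwass (1957) and Barnard (1963). The count in our last step is standard, and is the equal-weights case of an inequality of Harrison (2012). Drawing all copies from a common center is the idea behind the parallel method of Besag and Clifford (1989).

The closest proofs are those of Hemerik and Goeman (2018), Ramdas et al. (2023), and Ritzwoller et al. (2025). We borrow two devices from them.

- **Recentering.** Multiplying the sampled permutations by the inverse of one of them appears in Hemerik and Goeman (2018, Theorem 2), in Ramdas et al. (2023), and in the lemmas of Spector et al. (2024).
- **One extra draw.** An additional independent permutation appears in Ramdas et al. (2023, Theorem 2) and Ritzwoller et al. (2025, Remark 2.1).

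The invariance of $\hat\epsilon$, which is our first step, is the observation on which Spector et al. (2024) built their test. We reprove it. Spector et al. (2025) adapt the test to panel data. Barber and Ramdas (2026) study a broader class of samplers, for which joint exchangeability can fail, and obtain the bound $2\alpha$.

### 1.4 Notation

We write $[n]=\{1,\dots,n\}$ and use $\overset d=$ for equality in law. The matrices $\mathbf Y,\epsilon\in\mathbb R^{T\times p}$ have rows $Y_t^\top$ and $\epsilon_t^\top$. A *tiling* is a partition of $[T]\times[p]$ into sets $B_m\times G_m$, $m\in[M]$. For $x\in\mathbb R^{T\times p}$, the submatrix with rows $B_m$ and columns $G_m$ is $x_{(m)}$.

The finite group $\Gamma$ consists of the tuples $g=(P_1,\dots,P_M)$ in which $P_m$ is a $|B_m|\times|B_m|$ permutation matrix. It acts by $(gx)_{(m)}=P_mx_{(m)}$.

## 2 What the existing proofs require

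Apart from the original proof, the arguments below were written for general permutation or randomization tests. To yield Theorem 3.1, each must be preceded by a proof that $g\hat\epsilon\overset d=\hat\epsilon$ for all $g\in\Gamma$.

### 2.1 The original proof and other routes

| Proof | Work needed after invariance |
|---|---|
| Spector et al. (2024, Appendices A.1 and A.4) | Two lemmas giving joint exchangeability, then uniformity of a randomly tie-broken rank |
| Hemerik and Goeman (2018, Theorem 2), first proof | An identity in law for unordered recentered lists containing the identity, a random index, and two substitutions in an order statistic |
| The same theorem, second proof | The conditional law given the orbit, then validity of ordinary Monte Carlo tests |
| Ramdas et al. (2023, Theorems 1–2, Corollary 1) | A weighted counting inequality, conditioning on the empirical law of the draws, and a reduction to (1.3) |
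| Binomial mixtures, as in Ding (2023, Problem 3.3) | Validity of the fully enumerated test, a stochastic comparison of binomials, and the law of a uniform mixture of binomials |

### 2.2 The shortest earlier route

The shortest argument we know is Remark 2.1 of Ritzwoller et al. (2025). The alternative proof of Theorem 3 in Ramdas et al. (2023) is similar. Made self-contained for the present problem, it has six links.

- **(a)** For fixed $g$, we have $g\hat\epsilon\overset d=\hat\epsilon$.
- **(b)** For an independent uniform $g_0$, replacing $\hat\epsilon$ by $g_0\hat\epsilon$ preserves the law of $(S(\hat\epsilon),S(g_1\hat\epsilon),\dots,S(g_R\hat\epsilon))$.
- **(c)** The elements $g_0,g_1g_0,\dots,g_Rg_0$ are independent and uniform.
- **(d)** The new vector of statistics is therefore exchangeable, and hence so is the original one.
- **(e)** All coordinates of an exchangeable vector are equally likely to have at most $\alpha(R+1)$ coordinates at or above them.
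- **(f)** At most $\alpha(R+1)$ coordinates have that property.

Our proof keeps (a) and (f). Links (b) and (c) are both checked by fixing the value of $g_0$. We make that check once, at an arbitrary index $i$ instead of at $0$. This takes no extra work and makes (d) and (e) unnecessary.

Links (e) and (f) are often quoted together as a known lemma. A reader who counts that lemma as free will find the two arguments similar in length. Our comparison is between complete proofs.

## 3 Methodology

### 3.1 Main idea

Shuffle $\hat\epsilon$ independently $R+1$ times and give the results to $R+1$ analysts. Each analyst treats one shuffle as the data and the other $R$ as its permuted versions.

Under the null, every analyst is running a faithful copy of the mosaic test. Her data have the law of $\hat\epsilon$. Moreover, a uniform shuffle does not depend on the order it starts from, so the other $R$ matrices are independent shuffles of her data.

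However, few analysts can reject at once. The one with the $\ell$th largest statistic sees at least $\ell$ values at or above her own, so her p-value is at least $\ell/(R+1)$. For example, the statistics $7,4,4,1$ give the p-values $\frac14,\frac34,\frac34,1$. At most a fraction $\alpha$ of the analysts reject at level $\alpha$, and the expected fraction is the false positive rate.

### 3.2 The test and its guarantee

Fix a tiling. If it is drawn at random independently of the data, condition on it. The assumptions and algorithm below are those of Spector et al. (2024, Section 3.2).

**Assumption 3.1** (Constant exposures within tiles). For each $m$, the matrix $L_t$ is the same for all $t\in B_m$.

**Assumption 3.2** (Local exchangeability). Let $j\in[p]$, and let $\pi$ be a permutation of $[T]$ such that $(t,j)$ and $(\pi(t),j)$ share a tile for every $t$. Then $(\epsilon_{\pi(t),j})_{t\in[T]}\overset d=(\epsilon_{t,j})_{t\in[T]}$.

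Let $L_{(m)}$ consist of the rows $G_m$ of the common exposure matrix of tile $m$. Let $H_m$ be the orthogonal projection onto the orthogonal complement of its column space, so that $L_{(m)}^\top H_m=0$.

---

**Algorithm 1:** The mosaic permutation test.

**Inputs:** Returns, exposures, a tiling, an integer $R\ge1$, and a measurable statistic $S:\mathbb R^{T\times p}\to\mathbb R$.

1. Define $\hat\epsilon$ by $\hat\epsilon_{(m)}=\mathbf Y_{(m)}H_m$ for $m\in[M]$.
2. Draw $g_1,\dots,g_R$ uniformly from $\Gamma$, independently of each other and of the data.
3. Return $p_{\rm val}$ from (1.3).

---

**Theorem 3.1** (Spector et al., 2024). *If $\mathcal H_0$ and Assumptions 3.1–3.2 hold, then $\mathbb P(p_{\rm val}\le\alpha)\le\alpha$ for every $\alpha\in(0,1)$.*

Appendix A.1 proves this by writing Section 3.1 in symbols.

## 4 Extensions

Spector et al. (2024, Section 5.1) reuse joint exchangeability to justify an adaptive choice of statistic. That result also follows from the shorter proof.

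Let $W=(\hat\epsilon,g_1\hat\epsilon,\dots,g_R\hat\epsilon)$, and let $f$ be a measurable real function of such lists. Let $\sigma_1,\dots,\sigma_K$ be uniformly random reorderings of the $R+1$ entries, independent of each other and of $W$. Define
$$
p_{\rm adaptive}=\frac{1+\#\{a\in[K]:\ f(\sigma_aW)\ge f(W)\}}{K+1}.
$$

**Corollary 4.1** (Spector et al., 2024). *In the setting of Theorem 3.1, $\mathbb P(p_{\rm adaptive}\le\alpha)\le\alpha$ for every $\alpha\in(0,1)$.*

The proof is in Appendix A.2.

## 5 Discussion

We make no formal claim that the proof is minimal, but each of its three steps has a separate job.

- **Invariance.** Step 1 is the only place where the model, the null and the two assumptions enter.
- **Uniform sampling.** Step 2 is the only place where the sampling scheme enters. Some such step is needed, since other schemes can give invalid p-values even for invariant data (Ramdas et al., 2023, Examples 1–2).
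- **Counting.** Step 3 contains the only inequality. It loses nothing beyond rounding and ties (Remark A.1).

## A Proofs

### A.1 Proof of Theorem 3.1

**Theorem 3.1.** *If $\mathcal H_0$ and Assumptions 3.1–3.2 hold, then $\mathbb P(p_{\rm val}\le\alpha)\le\alpha$ for every $\alpha\in(0,1)$.*

*Proof.* We check invariance, build $R+1$ copies of $p_{\rm val}$, and count how many can be small.

**Step 1: invariance.** Fix $g\in\Gamma$. Column $j$ of $g\epsilon$ is a fixed within-tile reordering of column $j$ of $\epsilon$. The columns thus remain independent by $\mathcal H_0$ and keep their laws by Assumption 3.2, so $g\epsilon\overset d=\epsilon$. Assumption 3.1 and $L_{(m)}^\top H_m=0$ give $\hat\epsilon_{(m)}=\epsilon_{(m)}H_m$, and hence $(g\hat\epsilon)_{(m)}=(g\epsilon)_{(m)}H_m$ for every $m$. Therefore $g\hat\epsilon\overset d=\hat\epsilon$.

**Step 2: copies.** Draw one more uniform element $g_0\in\Gamma$, independently of everything else. For $0\le i\le R$, set
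$$
Z_i=g_i\hat\epsilon,\qquad q_i=\frac{\#\{0\le r\le R:\ S(Z_r)\ge S(Z_i)\}}{R+1}.
$$
Fix $i$ and condition on $g_i=g$. Then $Z_i\overset d=\hat\epsilon$ by Step 1. For $r\ne i$ we have $Z_r=(g_rg^{-1})Z_i$. These $R$ elements $g_rg^{-1}$ are independent of each other and of $Z_i$, and they are uniform because multiplication by $g^{-1}$ permutes $\Gamma$. This is the recipe (1.3), with the term $r=i$ supplying the $1$. Hence $q_i\overset d=p_{\rm val}$.

**Step 3: counting.** List the indices in decreasing order of $S(Z_i)$, with ties in any order. The index $i$ in position $\ell$ has $q_i\ge\ell/(R+1)$, so at most $\alpha(R+1)$ indices have $q_i\le\alpha$. By Step 2,
$$
(R+1)\,\mathbb P(p_{\rm val}\le\alpha)=\mathbb E\,\#\{i:\ q_i\le\alpha\}\le\alpha(R+1).\qquad\blacksquare
$$

**Remark A.1** (Sharpness). The count in Step 3 is at most $\lfloor\alpha(R+1)\rfloor$, with equality when $S(Z_0),\dots,S(Z_R)$ are distinct. If $\delta$ is the probability that they are not distinct, then
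$$
(1-\delta)\,\frac{\lfloor\alpha(R+1)\rfloor}{R+1}\ \le\ \mathbb P(p_{\rm val}\le\alpha)\ \le\ \frac{\lfloor\alpha(R+1)\rfloor}{R+1}.
$$

### A.2 Proof of Corollary 4.1

*Proof.* Step 2 with $i=0$ shows that $W\overset d=(g_0\hat\epsilon,\dots,g_R\hat\epsilon)$. The $g_r$ are i.i.d. and independent of $\hat\epsilon$, so $\sigma W\overset d=W$ for every fixed reordering $\sigma$. Steps 2 and 3 use nothing about the data except invariance of their law under a finite group. Apply them to the group of reorderings, with $(W,f,K)$ in place of $(\hat\epsilon,S,R)$. $\blacksquare$
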